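# Limits of the Multiplicity Theorem for Peer-to-Peer File Sharing with Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully connected, upload-constrained Peer-to-Peer (P2P) system with an infinitely divisible file, the *multiplicity* is the largest number of peers that can finish by the bottleneck time. Zhang, Wang, Xing and Lu computed it when the initial data are disjoint and proportional to bandwidth. We show how far their theorem extends, by comparing the multiplicity with an easily computed counting bound $\bar M$. If every peer can upload its initial data within the bottleneck time, the bound is correct to within 2, but the exact value is NP-hard. For arbitrary initial data, routing achieves the bound within a factor $2\sqrt{\kappa N}$, where the bandwidths of the $N$ peers differ by a factor of at most $\kappa$. For $\kappa\le N$ this approximation ratio is optimal up to $N^{\varepsilon}$ unless P = NP, even for proportional data. With network coding, $0.72745\ldots\,\bar M-O(1)$ peers can always finish, and we determine the exact worst case for every value of $\bar M$.

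## 1 Introduction

A P2P system can favor some of its peers by letting all the others work for them. A basic question about such differentiated service is how many peers can be served as quickly as the source permits. In a running system the peers already hold parts of the file, and the answer depends on which parts they hold.

Most analytical studies start from empty peers. Li et al. [1] introduce two-hop relaying through receivers and helpers. Mundinger et al. [2] find the minimum last finish time under equal service, and Kumar and Ross [3] treat a preferred set of peers. Mehyar et al. [4] define the multiplicity and compute it in their *Multiplicity Theorem*. Chiu et al. [5] show that coding does not raise throughput in the star model. Wu et al. [6] and Chang et al. [7] describe coded finish times by linear programs, once the finishing order is given.

Initial data and hardness have mostly been studied in other models. Milosavljevic et al. [8] solve data exchange with helpers in polynomial time, for given receivers on a broadcast channel. Le et al. [9] show that it is NP-hard to maximize the number of users who can instantly decode one broadcast packet. Goetzmann et al. [10] prove NP-hardness of file distribution when a peer must finish before it uploads. Kerivin et al. [11] prove it for maximizing the number of peers spanned by delivery trees, a problem that is polynomial on complete graphs. Emdin et al. [12] compute the coded broadcast time in undirected graphs with link capacities and show that routing is within a logarithmic factor.

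This paper starts from the work of Zhang et al. [13]. Their *$\varphi$-Multiplicity Theorem* allows initial data under the *UP condition*: no piece is held by two peers, and data amounts are proportional to bandwidth. We know of no result on the multiplicity beyond this condition, apart from their allowance for data common to all peers. Let $t_0$ be the bottleneck time and $t_a$ the longest time a peer needs to upload its initial data once. We prove the following.

- If $t_a\le t_0$, the multiplicity is at least $\bar M-2$, and this is tight. Its exact value under routing becomes NP-hard when either half of the UP condition is relaxed (Theorems 1 and 2).
- Once $t_a$ may exceed $t_0$ by any fixed fraction, the best polynomial-time approximation ratio under routing is $N^{1/2}$ for equal bandwidths and $N$ in general, up to $N^\varepsilon$ and unless P = NP (Theorem 3).
- With coding, the smallest multiplicity among systems with $\bar M=n$ is an explicit number $\mu(n)=\rho n+O(1)$, where $\rho+\rho^2-\frac23\rho^3=1$ (Theorem 4).
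- The minimum time to serve some $L$ peers can be approximated within $4/3$ with coding, and within no constant under routing unless P = NP (Theorem 5).

The hardness results concern the choice of the preferred peers. They use no indivisible pieces, download limits or overlay restrictions.

Section 2 gives the model and two lemmas. Section 3 derives the results, Section 4 gives numerical values, and Section 5 concludes.

## 2 Preliminary

### 2.1 Assumptions and Metrics

The node set $V$ consists of the source $0$ and the peers $1,\dots,N$. Node $v$ has upload bandwidth $c_v>0$. We write $C_0=c_0$ and $U=\sum_{i\ge1}c_i$. All input numbers are rational. We use the fluid model of [2][3][4][13] with general initial data.

- The file has size $F$ and is given as a list of blocks. Each block has a size and a set of initial holders, which always includes the source.
- A protocol cuts each unit of data into $q$ symbols of a finite field. It performs a fixed finite sequence of transmissions, each carrying one symbol to one node. Under *routing* only file symbols are sent. Under *coding* a node may send any function of what it knows.
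- The protocol takes time $T$ if each node $v$ sends at most $c_vTq$ symbols. Forwarding delay is ignored, since it vanishes when thin slices of the file are pipelined.

Peer $i$ initially holds an amount $a_i$ and has *demand* $d_i=F-a_i$. For $W\subseteq V$, let $f(W)$ be the total size of the blocks whose holders all lie in $W$. The *fresh data* is held only by the source, and we assume its size $F_0=f(\{0\})$ is positive. Put
$$t_0=\frac{F_0}{C_0},\qquad t_a=\max_{i\ge1}\frac{a_i}{c_i},\qquad b_v=c_vt_0,\qquad B=\sum_{v\in V}b_v .$$
We call $b_v$ the *budget* of $v$. Sums over a set $R$ are written $a(R)$, $b(R)$ and $d(R)$. There are two metrics.

- *Multiplicity*: the largest number of peers that can all obtain the file in time $t_0$. It is $M_r$ under routing and $M_c$ under coding.
- *Last finish time*: the infimum of the times in which some $L$ peers can obtain the file. It is $T_L^r$ under routing and $T_L^c$ under coding.

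Until Section 3.4, "finish" means finish in time $t_0$. All our examples have $C_0=F_0$, so that $t_0=1$ and budgets equal bandwidths.

### 2.2 Fundamental Results in Previous Work

Under the UP condition, the theorem of [13] tests whether the first $L$ peers of a given order can finish. Its tests depend on these peers only through their number and total bandwidth, and they favor larger bandwidth. Sorting by bandwidth therefore gives the multiplicity in the original sense of [4], which is the sense used here.

Call a collection of blocks *releasable* if it can be divided among the nodes so that each node $v$ is assigned at most $b_v$ data, all of which it holds initially. By the max-flow min-cut theorem, this is the case exactly when, for every $W$, the blocks of the collection held only inside $W$ have total size at most $b(W)$. A division can be found in polynomial time.

We use the following hardness results.

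- **(H1)** For every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\varepsilon}$ from those with independence number at most $n^{\varepsilon}$ [14][15]. Consequently, for every $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard.
- **(H2)** There are constants $\Delta$ and $\zeta>0$ with the following property. Given triples on $3L$ elements, each element lying in at most $\Delta$ triples, it is NP-hard to distinguish whether there are $L$ disjoint triples or at most $(1-\zeta)L$ [16].
- **(H3)** Independent Set in cubic graphs is NP-hard. So is splitting $2\ell$ numbers into two groups of $\ell$ with equal sums [17].

### 2.3 The counting bound and two-hop relaying

The statements of this subsection hold for any deadline $T$, with budgets $c_vT$.

**Lemma 1**: If peer $j$ finishes and $j\notin W$, the nodes of $W$ send at least $f(W)$ to $V\setminus W$. In particular, $j$ receives at least $d_j$.

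*Proof:* This is the usual cut-set bound. Fix all blocks that have a holder outside $W$. The symbols leaving $W$ then determine everything $j$ sees, so they must determine the remaining blocks. For the last claim take $W=V\setminus\{j\}$. ∎

Call $j$ *eligible* if the blocks it lacks are releasable. Equivalently,
$$f(W)\le b(W)\quad\text{for all }W\subseteq V\setminus\{j\}.\tag{1}$$
Only eligible peers can finish, and each of them can finish alone by direct transmissions. For eligible $j$, fix a division of its missing data and let $x_{jv}\le b_v$ be the amount assigned to $v$. Thus $\sum_vx_{jv}=d_j$.

Sort the eligible peers by increasing demand, and let $G$ be the longest initial segment with $d(G)\le B$. The *counting bound* is $\bar M=|G|$. It is computable in polynomial time, and Lemma 1 gives
$$M_r\le M_c\le\bar M.\tag{2}$$

A block is *needed* by $R$ if some member of $R$ lacks it. Let $u(R)$ be the total size of the needed blocks. If $R$ finishes by routing, these blocks are releasable, because each needed symbol is first sent by an initial holder.

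The next lemma uses the relaying of [1]. Its coding step is the determinant argument of Koetter and Médard [18], whose framework is applied to data exchange in [8].

**Lemma 2**: If the blocks needed by $R$ are releasable, then $R$ can finish by routing in each of the following cases:

a) $d(R)+u(R)\le B$;

b) $d(R)<b(R)$.

A set $R$ of eligible peers can finish by coding in the following case:

c) there are rational $y_v\ge0$ such that
$$y_v+\sum_{j\in R}(x_{jv}-y_v)^+\le b_v\ \text{ for all }v,\qquad d(R)+\sum_vy_v\le B.\tag{3}$$

*Proof:* Each scheme has a first hop, in which node $v$ sends at most $r_v\le b_v$, and a second hop, in which one relay sends at most $Z$. Transmissions from a node to itself are skipped. It suffices that the spare budgets $b_w-r_w$ of the permitted relays add up to at least $Z$. We can then cut the file into slices with identical block structure and use $w$ as the relay on a share of the slices proportional to $b_w-r_w$.

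a) Each node sends its assigned part of the needed blocks to the relay, which serves all members that lack it. Every node is a permitted relay, $\sum r_v=u(R)$, and $Z=d(R)$.

b) Only members of $R$ are permitted relays. A needed symbol is first sent to the relay if the relay lacks it, and otherwise to any member that lacks it. The relay serves the remaining members. Hence $Z=d(R)-u(R)$, while the spare budgets in $R$ total at least $b(R)-u(R)$.

c) Each node $v$ forms a sequence of linear combinations of its initial symbols. Peer $j$ is to receive the first $x_{jv}q$ of them from every $v$. After subtracting the symbols it knows, $j$ has a square linear system. Its determinant is a nonzero polynomial in the coefficients, because the combinations could be chosen to be the symbols of the division fixed for $j$. Over a large field, one choice of coefficients makes all $|R|$ determinants nonzero.

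Node $v$ sends its first $y_vq$ combinations to the relay and sends directly any later ones that $j$ needs. So $r_v$ is the left side of the first inequality in (3), and $Z=\sum_v\sum_{j\in R}\min(x_{jv},y_v)$. Every node is a permitted relay, and $\sum r_v+Z=d(R)+\sum y_v\le B$. ∎

## 3 Multiplicity beyond the UP condition

### 3.1 Small Initial Data

Suppose $t_a\le t_0$, that is, $a_i\le b_i$ for all peers. Under the UP condition this is the case $\varphi\le\varphi_0$ of [13]. We show that the counting bound is then almost exact.

**1) Lower bound.** The whole file is releasable: assign the fresh data to the source and every other block to any peer that holds it. Let $n=\bar M\ge3$, let $d_1\le\dots\le d_n$ be the demands in $G$, and let $R$ consist of the first $n-2$ peers.

a) If $d_{n-1}\ge F/2$, then $d(R)+u(R)\le d(R)+F\le d(G)\le B$, and Lemma 2a applies.

b) Otherwise $b_j\ge a_j>F/2>d_j$ for all $j\in R$, and Lemma 2b applies.

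**2) An extremal system.** Let $n\ge4$ and $F_0=\delta=1/(3n^2)$. Take $n$ *large* peers, each with budget 1 and a private block of size 1. Add empty peers of budget $\delta$ until $B=n(n-1+\delta)$. Then $t_a=t_0$ and $\bar M=n$.

Suppose a set $R$ of $n-1$ peers finishes. Let $H$ be the set of empty peers outside $R$. For $j\in R$, apply Lemma 1 to $W=V\setminus(H\cup\{j\})$. The source and the empty peers in $W$ send at most $n\delta$. Hence every large peer other than $j$ sends at least $1-n\delta$ to $H\cup\{j\}$.

Each large peer has budget 1 and admits at least two choices of $j$, so it sends at least $1-2n\delta$ to $H$. The total traffic is therefore at least $(n-1)^2+n-2n^2\delta>B$, a contradiction. We have proved the following.

**Theorem 1**: If $t_a\le t_0$, then $\bar M-2\le M_r\le M_c\le\bar M$. For every $n\ge4$, some such system has $\bar M=n$ and $M_r=M_c=n-2$.

The $\varphi$-Multiplicity Theorem removes the remaining uncertainty under the UP condition. Both halves of that condition are needed for this.

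**Theorem 2**: Among systems with $t_a\le t_0$:

a) Computing $M_r$ and computing $M_c$ are NP-hard, even if all peers have equal bandwidth and equal data amounts and no block is held by more than two peers.

b) Computing $M_r$ is NP-hard, even if no block is held by more than one peer.

*Proof:* See the appendix.

### 3.2 Arbitrary Initial Data under Routing

Let $\kappa$ be the ratio of the largest to the smallest peer bandwidth. The source bandwidth is unrestricted.

**1) Lower bound.** Scale the data so that the smallest peer budget is 1, and let $n=\bar M\ge1$. Then
$$\sum_{j\in G}(d_j-F_0)\le B-F_0\le\kappa N.$$
Let $R$ consist of the first $m=\lfloor n^2/(2\kappa N)\rfloor\le n/2$ peers of $G$. These have the smallest demands, so
$$u(R)\le F_0+\frac mn\kappa N\le F_0+n,\qquad d(R)+u(R)\le2d(R)\le B.$$

To see that the needed blocks are releasable, consider any $W$. If $W$ omits the source, then $f(W)=0$. If it omits a member of $G$, then (1) applies. Otherwise $b(W)\ge F_0+n\ge u(R)$.

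So $R$ finishes by Lemma 2a. A single eligible peer can also finish, and therefore
$$M_r\ge\max(1,m)\ge\sqrt{\frac{m+1}{2}}\ge\frac{\bar M}{2\sqrt{\kappa N}}.\tag{4}$$

**2) Systems that encode a graph.** Take a graph $\Gamma$ on $n\ge2$ vertices, an integer $1\le\kappa\le n$ and a rational $0<\eta\le1$. Put $\sigma=\eta/(2n)$. For each vertex $v$ there are a *client* $v$ and a *keeper* $h_v$, both of budget 1. There are also $\lceil8n^2/\kappa\rceil$ *relays* of budget $\kappa$. Thus
$$8n^2\le\kappa N\le11n^2.\tag{5}$$
The blocks are as follows.

| Block | Size | Peers holding it |
|---|---|---|
| fresh data | $1$ | none |
| private block of $v$ | $1$ | $v$ |
| private block of $h_v$ | $1-\sigma$ | $h_v$ |
| $p_v$ | $\sigma$ | $h_v$ and all clients except $v$ |
| $p'_v$ | $\sigma$ | $h_v$ and all clients except the neighbors of $v$ |
| padding | $(1+\eta)\kappa$ | all relays |

So far each client and keeper holds at most $1+\eta$. Give each of them an initial segment of the padding that brings its total to exactly $1+\eta$. Now $a_i/c_i=(1+\eta)t_0$ for every peer. Also $F\le5n$ and $B\ge8n^2\ge5n(n+1)$.

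Let $W_v$ consist of the source, all clients and $h_v$. Then
$$f(W_v)=n+2+\sigma>n+2=b(W_v).\tag{6}$$
Every keeper and every relay lies outside some $W_v$, so only clients are eligible. For a set $R$ of clients there are two cases.

a) $R$ contains a vertex $v$ and a neighbor of $v$. Then $R$ needs every block counted in $f(W_v)$. By (6), it cannot finish by routing.

b) $R$ is independent. Then for each $v$ it needs at most one of $p_v$ and $p'_v$, and we assign that block to $h_v$. Assign each private block to its holder, the fresh data to the source, and the padding to two relays. This respects all budgets. Since $d(R)+u(R)\le(n+1)F\le B$, the set $R$ finishes by Lemma 2a.

Hence $M_r$ is the independence number of $\Gamma$.

Under coding all $n$ clients finish. For each single client use the division in b). Take $y_v=b_v$ for the source, the clients, the keepers and the two relays, and $y_v=0$ elsewhere. Then $\sum y_v\le5n$, and (3) holds.

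**3) Choice of parameters.** Given a rational $\theta\in[0,1]$, let $\kappa=\lfloor n^{2\theta/(1+\theta)}\rfloor$. By (5),
$$n^{2/(1+\theta)}\le N\le22\,n^{2/(1+\theta)}.$$
So $\kappa\le N^\theta$ and $N^{(1+\theta)/2-\varepsilon}\le22\,n^{1-\varepsilon}$. Inequality (4), the case of a complete graph $\Gamma$, and (H1) now give the three parts of the following theorem.

**Theorem 3**: Fix rationals $\eta\in(0,1]$ and $\theta\in[0,1]$, and fix $\varepsilon>0$.

a) In every system, a set of at least $\bar M/(2\sqrt{\kappa N})$ peers that can finish by routing can be found in polynomial time.

b) For all integers $n\ge2$ and $1\le\kappa\le n$, some system with bandwidth ratio $\kappa$ has $M_r=1$ and $M_c=\bar M=n\ge\sqrt{\kappa N/11}$.

c) It is NP-hard to approximate $M_r$ within $N^{(1+\theta)/2-\varepsilon}$ on systems with $\kappa\le N^\theta$.

Parts b) and c) hold even if $a_i/c_i=(1+\eta)t_0$ for every peer.

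For proportional data, the point $t_a=t_0$ is thus a sharp boundary between an additive error of at most 2 and a polynomial factor.

### 3.3 Arbitrary Initial Data under Coding

Let $P_{n,m}(k)$ be the probability that a uniformly random $m$-subset of an $n$-set contains at least two of $k$ fixed elements. For $n\ge1$, define $\mu(n)$ as the largest $m\le n$ such that
$$\frac mn+\frac{P_{n,m}(k)}{k}\le1\qquad\text{for all }1\le k\le n.\tag{7}$$
The value $m=1$ always qualifies. We show that $\mu$ is the exact worst case.

**1) Lower bound.** Let $n=\bar M\ge1$ and $m=\mu(n)$. Take independent Bernoulli variables $\xi_{jv}$ with means $x_{jv}/b_v$. For $R\subseteq G$ put
$$y_v(R)=b_v\Pr\Big[\sum_{j\in R}\xi_{jv}\ge2\Big].\tag{8}$$
If $Y$ is the indicator of the event in (8), then always $Y+\sum_{j\in R}(\xi_{jv}-Y)^+\le1$. The left side is convex in $(Y,\xi)$. Jensen's inequality therefore gives the first inequality of (3), for every $R$.

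Now choose $R$ uniformly among the $m$-subsets of $G$, independently of the $\xi_{jv}$. Let $K_v=\sum_{j\in G}\xi_{jv}$. Conditioning on the $\xi_{jv}$ and using (7), we get
$$\mathbb E\,y_v(R)=b_v\,\mathbb E\,P_{n,m}(K_v)\le\Big(1-\frac mn\Big)b_v\,\mathbb EK_v=\Big(1-\frac mn\Big)\sum_{j\in G}x_{jv}.$$
Since $\mathbb E\,d(R)=\frac mn d(G)$, it follows that
$$\mathbb E\Big[d(R)+\sum_vy_v(R)\Big]\le d(G)\le B.\tag{9}$$
So some $R$ satisfies (3), and $M_c\ge\mu(n)$.

The method of conditional expectations finds such an $R$ in polynomial time. Indeed, suppose a set $I$ has been selected and $m'$ more peers are to be drawn from the undecided set $J$. Put $g_j(t)=1+(t-1)x_{jv}/b_v$. The conditional probability generating function of $\sum_{j\in R}\xi_{jv}$ is the coefficient of $z^{m'}$ in
$$\binom{|J|}{m'}^{-1}\prod_{j\in I}g_j(t)\prod_{j\in J}\big(1+z\,g_j(t)\big),$$
which can be expanded in polynomial time.

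**2) Systems that encode a hypergraph.** Take $n$ clients, a list $\mathcal E$ of sets of clients (the edges), and an integer $s\ge0$. Choose $\delta>0$ with $(2n|\mathcal E|+2n+1)\delta<1$.

The source and each client have budget $\delta$, and $F_0=\delta$. Each edge $A$ has a keeper $h_A$ of budget 1 and a block of size 1, held by $h_A$ and by the clients outside $A$. One empty relay has budget $s+n\delta$. Thus $B=|\mathcal E|+s+(2n+1)\delta$. Finally, a block of size $B+1$ is held by all clients and by no other peer.

The eligible peers are exactly the clients, and $d_j=\deg(j)+\delta$. Let $\tau(R)$ be the number of edges that contain at least two members of $R$. We claim that a set $R$ of clients can finish by coding if and only if
$$\sum_{j\in R}\deg(j)+\tau(R)\le|\mathcal E|+s.\tag{10}$$

a) Suppose (10) holds. Assign each edge block to its keeper and the fresh data to the source. Take $y_0=\delta$, $y_v=1$ for the keepers counted by $\tau(R)$, and $y_v=0$ elsewhere. Then (3) holds.

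b) Suppose $R$ finishes. Let $j,j'\in A\cap R$ be distinct. Say $h_A$ sends $x$ to $j$, $x'$ to $j'$, and $y$ to peers that are not clients. Apply Lemma 1 to the set formed by the source, $h_A$ and all clients other than $j$. It gives $x+y\ge1-n\delta$, and likewise $x'+y\ge1-n\delta$. As $x+x'+y\le1$, we get $y\ge1-2n\delta$. Counting all traffic,
$$\sum_{j\in R}\deg(j)+(1-2n\delta)\tau(R)\le B.$$
Both sides of (10) are integers, so (10) follows from the choice of $\delta$.

**3) Extremal systems.** For $n=1$ there is nothing to prove. For $n\ge2$ we have $\mu(n)<n$, so some $k$ violates (7) at $m=\mu(n)+1$. Let $\mathcal E$ consist of all $k$-subsets of the clients, and let $s=(k-1)|\mathcal E|$.

The clients' total demand is $k|\mathcal E|+n\delta\le B$, so $\bar M=n$. For every $m$-set $R$, condition (10) divided by $k|\mathcal E|$ is exactly the violated inequality. Hence $M_c=\mu(n)$.

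**4) Growth of $\mu$.** Write $x=m/n$. Condition (7) is trivial for $k=1$, and it holds for all $k\ge4$ when $x\le3/4$. For $k=2$ and $k=3$ it reads
$$x+\tfrac12x^2+O(1/n)\le1,\qquad x+x^2-\tfrac23x^3+O(1/n)\le1.$$
Both polynomials have derivative at least 1 on $[0,1]$. The first reaches 1 at $\sqrt3-1=0.732\ldots$ and the second at $\rho=0.72745\ldots$. So $\mu(n)=\rho n+O(1)$.

**5) Hardness.** Given an instance of (H2), let the clients be the triples. Each element defines the edge of all triples that contain it. With $s=0$, condition (10) becomes $3|R|+\tau(R)\le3L$.

If there are $L$ disjoint triples, then $M_c=L$. In the other case, let $R$ finish, and delete from it every triple that contains an element covered more than once. At most $\Delta\tau(R)\le3\Delta(L-|R|)$ triples are deleted, and the rest are disjoint. Hence $|R|-3\Delta(L-|R|)\le(1-\zeta)L$, which gives $M_c\le\big(1-\frac{\zeta}{1+3\Delta}\big)L$.

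We collect these conclusions.

**Theorem 4** (*Coded Multiplicity Theorem*): For every $n\ge1$, the minimum of $M_c$ over all systems with $\bar M=n$ is exactly
$$\mu(n)=\rho n+O(1),$$
where $\rho=0.72745\ldots$ is the root in $(0,1)$ of $\rho+\rho^2-\frac23\rho^3=1$. A set of $\mu(\bar M)$ peers that can finish by coding can be found in polynomial time. Approximating $M_c$ within some constant factor greater than 1 is NP-hard.

### 3.4 Last Finish Time

Now fix the number of peers and let the deadline vary. Let $t^*_j$ be the least deadline at which $j$ is eligible, which is the value of a linear program. Lemma 1 gives the lower bound
$$\bar T_L=\min_{|R|=L}\max\Big\{\max_{j\in R}t^*_j,\ \frac{d(R)}{C_0+U}\Big\}.\tag{11}$$
The second term is equation (24) of [13]. To compute $\bar T_L$, try each $t^*_j$ as a threshold and take the $L$ smallest demands among the peers eligible by then.

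**1) Coding.** Let $R$ attain (11), and define $b_v$, $x_{jv}$ and $\xi_{jv}$ for the deadline $\bar T_L$. Put $K=\sum_{j\in R}\xi_{jv}$. Let $Y$ be $0$ if $K\le1$, $\frac23$ if $K=2$, and $1$ if $K\ge3$. Then
$$Y+\sum_{j\in R}(\xi_{jv}-Y)^+\le\tfrac43,\qquad Y\le K/3.$$
Take $y_v=b_v\mathbb EY$, so that $\sum y_v\le d(R)/3$. By Jensen's inequality, (3) holds with budgets $\frac43b_v$. Hence $T_L^c\le\frac43\bar T_L$.

For tightness, use the system of Section 3.3 with two clients, one edge containing both, $s=1$ and $\delta\to0$. It has $\bar T_2\le1$, and only clients can finish by a time $T\le4/3$. If both do, the argument for (10) gives $y\ge2-T-O(\delta)$ and $2+y\le2T+O(\delta)$. So $T\ge4/3-O(\delta)$.

**2) Routing.** Fix $k\ge2$, and take a graph from (H1) with $\varepsilon=1/(2k)$. Put $L=\lceil n^{1-\varepsilon}\rceil$ and $F_0=\delta=1/(n+1)$.

The vertices are clients. They and the source have bandwidth $\delta$, and an empty relay has bandwidth $n\delta$. Each $k$-clique $Q$ has a keeper of bandwidth 1. For each $v\in Q$ there is a unit block, held by that keeper and by all clients except $v$. A further block of size $k(C_0+U)$ is held by all clients, so any other peer needs time at least $k$.

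a) An independent set of size $L$ finishes in time 1. Each keeper sends at most one block directly, and the fresh data passes through the relay.

b) Suppose the independence number is at most $n^\varepsilon$. By the Erdős–Szekeres bound [19], a set without a $k$-clique has fewer than $(n^\varepsilon+1)^{k-1}$ vertices, which is less than $L$ for large $n$. So any $L$ clients contain a $k$-clique and need all $k$ of its blocks. The holders of these blocks have total bandwidth at most 2. Hence $T_L^r\ge k/2$.

Since $k$ is arbitrary, we obtain the following.

**Theorem 5**: For arbitrary initial data, $\bar T_L\le T_L^c\le\frac43\bar T_L$, and the constant $\frac43$ in this inequality is best possible. With $L$ part of the input, it is NP-hard to approximate $T_L^r$ within any constant factor.

## 4 Numerical results

The table lists the exact worst case under coding, computed from (7).

| $\bar M$ | 2 | 3 | 4 | 5 | 10 | 20 | 50 | 100 | 1000 |
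|---|---|---|---|---|---|---|---|---|---|
| smallest $M_c$ | 1 | 2 | 2 | 3 | 7 | 14 | 36 | 72 | 727 |

By Theorem 3, the smallest $M_r$ is 1 in every column.

For $\bar M=10$, an extremal system has one keeper for each of the 120 triples of clients, and $|\mathcal E|+s=360$. Each client lacks 36 unit blocks. By (10), seven clients cost $252+98=350$ and can finish. Any eight cost $288+112=400$ and cannot, although the total bandwidth covers the demand of all ten.

## 5 Conclusions

We have examined how much of the $\varphi$-Multiplicity Theorem survives outside the UP condition.

- Unless P = NP, no efficiently computable exact formula for routing survives the removal of either half of the condition. An estimate within 2 survives whenever $t_a\le t_0$.
- For larger initial data, routing can lose a factor of order $\sqrt{\kappa N}$ against the counting bound when $\kappa\le N$, and no efficient estimate is substantially better unless P = NP. Coding always retains $\mu(\bar M)$ peers, and sometimes no more.

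Two questions remain open. The constant $\rho$ is exact relative to the counting bound, but we have not determined the best polynomial-time approximation ratio for $M_c$. We also do not know whether Theorem 2b holds under coding.

## Appendix

Here we prove Theorem 2, using the two problems of (H3).

**Part a).** Take a cubic graph with $N$ vertices and $m=3N/2$ edges, and a target $3\le L\le N/2$. Each vertex is a peer of budget $3L$. Each edge is a unit block held by its two ends. Put
$$F_0=\frac{3L^2}{L-1}+3(N-L)-(m-3).$$
Every peer has $a_i=3\le b_i$ and demand $\frac{3L^2}{L-1}+3(N-L)$. Let $|R|=L$, and call the set $H$ of the other peers the helpers.

Suppose $R$ is independent. Assign each edge to an end in $H$, which sends it to all members of $R$ that lack it. This costs each helper at most $3L$, and $L(m-3)$ in total. With their remaining budgets the helpers forward $3(N-L)-(m-3)$ fresh data to all of $R$. Each member of $R$ forwards $3L/(L-1)$ fresh data to the other members. These amounts add up to $F_0$, and the source sends each fresh symbol once. So $R$ finishes by routing.

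Conversely, suppose $R$ finishes by coding, and let it span $E$ edges. Put $W=R\cup\{0\}$. Let $X$ be the traffic from $W$ to $R$, and $Y$ the traffic from $W$ to $H$. The helpers supply at most $3L(N-L)$ of the demand, so
$$X\ge\frac{3L^3}{L-1},\qquad X+Y\le F_0+3L^2.$$
Apply Lemma 1 to $W\setminus\{j\}$ and sum over $j\in R$. Each edge inside $R$ is counted $L-2$ times, so
$$LF_0+(L-2)E\le X+LY=L(X+Y)-(L-1)X\le LF_0.$$
Hence $E=0$. Thus each of $M_r\ge L$ and $M_c\ge L$ is equivalent to the existence of an independent set of size $L$.

**Part b).** Shift and scale the $2\ell$ given numbers, where $\ell\ge2$, to obtain $s_1,\dots,s_{2\ell}$ with $\sum s_i=0$ and $\sum|s_i|\le1/4$. The question is whether some $\ell$-set $I$ has $s(I)=0$.

Put $L=\ell+1$. Peer $i$ has a private block and a budget of sizes
$$a_i=1+2s_i,\qquad b_i=\ell L-1+s_i\ge La_i.$$
One more peer, the *anchor*, has a private block of size $\ell L$ and budget $\ell L$. Let $F_0=\ell(\ell L-1)/L-\ell>0$. Then $t_a=t_0$. We show that $M_r\ge L$ exactly when a set $I$ exists.

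Suppose $s(I)=0$, and let $R$ consist of $I$ and the anchor. Each peer $i\notin R$ sends its block to all of $R$ and forwards $b_i/L-a_i$ fresh data to all of $R$. These amounts add up to $F_0$. Each $i\in I$ sends its block to the other $\ell$ members. It also receives $(b_i-\ell a_i)/(\ell-1)$ of the anchor's block and forwards this to the other $\ell-1$ peers of $I$. These amounts add up to $\ell L$. So $R$ finishes.

Conversely, suppose a set $R$ of size $L$ finishes by routing. Write
$$a(R)=\ell(L+1)+\alpha,\qquad b(R)=\ell^2(L+1)+\beta.$$
Substituting $d(R)=LF-a(R)$, $F=F_0+\ell L+2\ell$ and $B=F_0+\ell L+2\ell(\ell L-1)$ gives $B-d(R)=F_0+\alpha$.

Let $w\in\{\ell,L\}$. Charge $w$ for each transmission by a node of $W=R\cup\{0\}$, and $w-1$ for every other transmission. A symbol needed by $k$ members costs at least $(w-1)k$. If it is initially held only in $W$, it costs at least $\min(k,w)$ more. This is because either all $k$ deliveries come from $W$, or there is an additional transmission from $W$ to a node outside $W$.

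Fresh symbols have $k=L$, and symbols held in $R$ have $k=\ell$. Therefore
$$(w-1)B+F_0+b(R)\ge(w-1)d(R)+wF_0+\ell\,a(R),$$
which simplifies to $\beta\ge(L-w)\alpha$. The two values of $w$ give $\beta\ge0$ and $\beta\ge\alpha$.

If $R$ omitted the anchor, we would have $\beta=-1+s(R)<0$. So $R$ consists of the anchor and an $\ell$-set $I$, with $\beta=s(I)$ and $\alpha=2s(I)$. The two inequalities force $s(I)=0$. ∎
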